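# The Sum Capacity of the Two-Cell Downlink with Finite Backhaul to Within a Vanishing Gap, for Weak Interference Well Above the Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Gaussian downlink in which a central processor serves two users through two base stations over finite-capacity backhaul links. Suppose that the direct gains are 1, the cross gains are at most $\epsilon\le 1/2$ in magnitude, and both interference-to-noise ratios are at least $1/\epsilon$. We determine the sum capacity in closed form to within $5\epsilon$ bits, for all backhaul capacities. The loss relative to two isolated cells does not vanish as $\epsilon\to0$. It reaches one bit, although the cut-set bound and the bound of Yang, Liu, Kang and Shamai show no loss at all. The converse sharpens the cross-cuts by means of the users' estimation errors. The matching scheme combines compression with lattice codebooks that quantize the interference. For a class of weakly coupled networks with more cells, we also show that compressed dirty-paper coding is asymptotically optimal once each backhaul link is as fast as the direct wireless link.

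## I. Introduction

In downlink multicell processing, a central processor encodes all messages jointly and drives the base stations over backhaul links. Several schemes are known for links of finite capacity. Dirty-paper codewords can be compressed, with independent [3] or correlated [4] quantization noise. Reverse compute-and-forward [5] precodes over a finite field and pays a penalty for non-integer gains. Correlated codewords are used in [6], [7]. Distributed decode-forward [8] generalizes compression and achieves capacity to within a constant gap [7], [9], [10].

Less is known about converses. For two cells, Yang, Liu, Kang and Shamai [1] evaluated four cuts: the first hop (Cut C), the second hop (Cut D), and two cross-cuts (Cuts A and B). They added a bound derived from the single-user diamond channel [11], [12], and later treated the capacity region [2]. The bound in [1] depends on the code only through the correlation coefficient $\rho$ of the two inputs, and at $\rho=0$ it reduces to the cut-set bound. The cut-set bound is known to be loose for other Gaussian relay networks [13]. For the downlink with medium backhaul, however, it has been unclear whether the remaining gap is due to the schemes or to the bounds.

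Our question comes from the form of the cross-cuts in [1]. A cross gain $a$ enters them only through $\max\{a^2,1\}$. For $|a|\le1$, the user who hears a base station as interference therefore plays no role. For small cross gains at high power, the bound is essentially the sum capacity of two isolated cells. *Is weak interference really free to cancel, and if not, what exactly does it cost?*

In this paper, we answer this question when the cross gains are small and the interference is well above the noise. We first derive a new upper bound for all nonzero cross gains of magnitude at most 1. We then show that it is tight in this regime, up to a gap that vanishes uniformly in the backhaul capacities. To our knowledge, only constant-gap results were previously available there in the medium backhaul range. Both sides of the problem need improvement: the earlier bounds are too high by up to one bit, and compressed dirty-paper coding is asymptotically optimal only above an explicit backhaul threshold.

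The new bound is also useful at moderate parameters. It improves on the bound of [1] in the second numerical example of that paper.

## II. System Model

We use the model of [1]. The messages $W_1,W_2$ are independent and uniform, with rates $R_1,R_2$. The central processor sends one of $2^{nC_k}$ indices to Base Station $k$, where $C_k>0$. The base station maps it to a vector $X_k\in\mathbb R^n$ with $\|X_k\|^2\le nP_k$. User $k$ decodes $W_k$ from

$$Y_k=S_k+Z_k,\qquad S_1=X_1+aX_2,\qquad S_2=bX_1+X_2, \tag{1}$$

where $Z_1,Z_2$ are independent standard Gaussian vectors. The sum capacity $C_{\rm sum}$ is the supremum of $R=R_1+R_2$ over rate pairs achievable with vanishing average error probability.

Logarithms are to base 2, and $\bar\mu=1-\mu$. We write

$$\mathbf H=\begin{bmatrix}1&a\\ b&1\end{bmatrix},\qquad \mathbf K_\rho=\begin{bmatrix}P_1&\rho\sqrt{P_1P_2}\\ \rho\sqrt{P_1P_2}&P_2\end{bmatrix}.$$

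## III. Matching Bounds on the Sum Capacity

For $\rho\in[-1,1]$, let $Q_1,Q_2$ be the diagonal entries of $\mathbf H\mathbf K_\rho\mathbf H^T$. For $m_1,m_2\in[0,1]$ and $s>0$, define

$$\psi_k(s)=1-m_k+m_ks,\qquad \phi_k(s)=\frac12\log\frac{(1+Q_k)\,\psi_k(s)}{1+sQ_k}. \tag{2}$$

**Theorem 1.** *Let $0<|a|,|b|\le1$. If the sum rate $R$ is achievable, then $R\le C_1+C_2$, and there exist $\rho\in[-1,1]$ and $m_1,m_2\in[0,1]$ such that*

$$R\le C_1+\tfrac12\log\left[(1+a^2(1-\rho^2)P_2)\,\psi_1(s/a^2)\right]+\phi_2(s)\quad\text{for all } s\in[a^2,1], \tag{3}$$

$$R\le C_2+\tfrac12\log\left[(1+b^2(1-\rho^2)P_1)\,\psi_2(s/b^2)\right]+\phi_1(s)\quad\text{for all } s\in[b^2,1], \tag{4}$$

$$R\le \tfrac12\log\det(\mathbf I+s\mathbf H\mathbf K_\rho\mathbf H^T)+\phi_1(s)+\phi_2(s)\quad\text{for all } s\in(0,1]. \tag{5}$$

*Proof:* See Appendix A. ∎

To state the main result, put $x_k=2^{C_k}/\sqrt{P_k}$ and define

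$$F=C_1+C_2-\begin{cases}0, & x_1+x_2\le1,\\[2pt] \log(x_1+x_2), & x_1x_2\le 1\le x_1+x_2,\\[2pt] \frac12\log\left[(1+x_1^2)(1+x_2^2)\right], & x_1x_2\ge1.\end{cases} \tag{6}$$

**Theorem 2.** *Let $0<\epsilon\le1/2$ and $|a|,|b|\le\epsilon$. The following hold for all $C_1,C_2$.*

1. *For all powers, $C_{\rm sum}\ge F-8\epsilon^2$. If $x_1+x_2\le1-3\epsilon^2$, then $C_{\rm sum}=C_1+C_2$.*
2. *If $a^2P_2\ge1/\epsilon$ and $b^2P_1\ge1/\epsilon$, then $C_{\rm sum}\le F+5\epsilon$.*

*Proof:* See Appendix B. ∎

Lemma 2 in Appendix B shows that $F$ is the maximum over $\mu_1,\mu_2\in(0,1)$ of

$$\Phi(\mu)=\min\Big\{C_1+\tfrac12\log(\mu_1\bar\mu_2P_2),\ \ C_2+\tfrac12\log(\mu_2\bar\mu_1P_1),\ \ C_1+C_2,\ \ \tfrac12\log(\bar\mu_1\bar\mu_2P_1P_2)\Big\}. \tag{7}$$

These are Cuts A, B, C and D of [1] with penalty factors. In the converse, $\mu_k$ is close to $m_k$, the minimum mean-square error (MMSE) with which User $k$ estimates its noiseless signal $S_k$.

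The penalties express a trade-off. If $m_1$ is large, the unresolved part of $S_1$ acts as noise, and User 1 loses $\frac12\log(1/\bar\mu_1)$. If $m_1$ is small, then given $X_1$ the values of $aX_2$ must be clustered at the scale of the noise. The possible codewords $X_2$ then leave holes at scale $1/|a|$, and Cut A loses $\frac12\log(1/\mu_1)$. Reducing $|a|$ moves the holes to a larger scale but does not remove them.

Now compare with [1]. Its bound is at least its value at $\rho=0$, where its additional term is the average of Cuts C and D. Cut D at $\rho=0$ is at least $\frac12\log((1-ab)^2P_1P_2)$, by zero-forcing dirty-paper coding [23]. So the bound of [1] is at least $F_0+\log(1-\epsilon^2)$, where

$$F_0=\sum_{k=1}^2\min\{C_k,\tfrac12\log P_k\}$$

is the high-power sum capacity of two isolated cells. By (6), $F_0-F\le1$, with equality exactly when $x_1=x_2=1$. Some lower bound on the interference is therefore necessary in part 2, since $F_0$ is achievable when $a=b=0$.

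Theorem 2 also covers large cross gains. Exchanging the users and taking $bX_1,aX_2$ as inputs replaces $(a,b,P_1,P_2)$ by $(1/a,1/b,b^2P_1,a^2P_2)$. In particular, let $P_1=P_2=P$ and $a^2P=b^2P=P^\alpha$. For every fixed $\alpha>0$ with $\alpha\ne1$, we get $C_{\rm sum}=F+o(1)$ as $P\to\infty$, uniformly in $C_1,C_2$, where $F$ is evaluated at the power $\max\{P,P^\alpha\}$.

The proofs draw on the following earlier ideas:

1. The converse uses Costa's concavity of entropy power [14] and the I-MMSE relation [15]. Costa applied the former to interference channels [16]. Bustin and Shamai [17] studied the trade-off between the rate of a code and its MMSE at an unintended receiver.
2. The underlying coding theorem is distributed decode-forward [8], [9].
3. As in [5], users decode sums of lattice points, and the lattices are good in the sense of Poltyrev [21]. Quantizing each link's contribution separately is the idea of the discrete superposition model [18], which was used for constant-gap broadcasting in [19]. Here the codebooks are shaped so that the quantization error is small, and the cost of the shaping matches the converse.

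The converse extends to larger networks. Consider $2L$ cells with gain matrix $\mathbf H$, independent unit-variance noises, and power $P$ and backhaul $C$ at each base station.

**Theorem 3.** *Let $\|\mathbf H-\mathbf I\|\le\epsilon\le1/2$ in operator norm. Suppose the cells can be split into two groups of size $L$ so that all singular values of both off-diagonal blocks of $\mathbf H$ are at least $(\epsilon P)^{-1/2}$. If $C\ge\frac12\log P$, then*

$$\left|\frac{C_{\rm sum}}{2L}-\frac12\log\frac1{2^{-2C}+P^{-1}}\right|\le4\epsilon,$$

*and the lower estimate is achieved by compressed dirty-paper coding.*

*Proof:* See Appendix C. ∎

## IV. Numerical Results

Take $P_1=P_2=P$, $C_1=C_2=C$ and $|a|=|b|$. The table shows sum rates minus $\log P$ in the limit $a\to0$, $a^2P\to\infty$. The last row is compressed dirty-paper coding with independent quantization noises of variance $P2^{-2C}$.

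| $C-\frac12\log P$ | −1.5 | −1 | −0.5 | 0 | 0.5 | 1 |
|---|---|---|---|---|---|---|
| Bound of [1] | −3 | −2 | −1 | 0 | 0 | 0 |
| Sum capacity | −3 | −2 | −1.5 | −1 | −0.585 | −0.322 |
| Compression | −3.170 | −2.322 | −1.585 | −1 | −0.585 | −0.322 |

For finite parameters with $0<|a|\le1$, average (3) and (4) at $s=|a|$. We have $\phi_k(s)\le\frac12\log(\psi_k(s)/s)$ and $\psi_k(s)+s\psi_k(1/s)=1+s$. The arithmetic-geometric mean inequality then gives

$$C_{\rm sum}\le C+\frac12\log\left(P+\frac1{a^2}\right)+\log\frac{1+|a|}2. \tag{8}$$

For $a=b=0.1$, $P=10^4$ and $C=\frac12\log P$, the bound of [1] is at least $13.27$. The bound (8) is below $12.44$. The Gaussian choice in Appendix B with $d_1=d_2=1$ achieves $12.27$. The gap thus falls from one bit to about $0.16$ bit.

For the example $a=0.9$, $b=-0.9$, $P=10$ of [1], the bound of that paper is at least $\min\{2C,\ C+1.729,\ 4.255\}$. The bound (8) is below $C+1.671$, so it is strictly tighter for $1.68\le C\le2.58$.

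## V. Conclusion

We found the sum capacity of the two-cell downlink to within a vanishing gap, for all backhaul capacities, when the cross gains are small and the interference is well above the noise. In the limit, such interference costs up to one bit. We have not determined the sum capacity when the cross gains are comparable to the direct gains, when one is large and the other small, or when the interference is comparable to the noise. The full capacity region also remains open.

## Appendix A: Proof of Theorem 1

**Lemma 1.** *Let $(S,T)$ take finitely many values, with $S\in\mathbb R^n$, and let $Z$ be an independent standard Gaussian vector. Put*

$$J(s)=\tfrac1nI(S;\sqrt sS+Z\mid T),\qquad m=\tfrac1n\mathbb E\|S-\mathbb E[S\mid S+Z,T]\|^2.$$

*Then $0\le m\le1$, and for every $s>0$,*

$$J(s)\le J(1)+\tfrac12\log(1-m+ms). \tag{9}$$

*Proof:* The estimator $S+Z$ shows that $m\le1$. First let $T$ be constant. By [14], the entropy power $g(t)=2^{2h(S+\sqrt tZ)/n}/(2\pi e)$ is concave in $t>0$. Hence $2^{2J(s)}=sg(1/s)$ is concave.

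By [15], $J'(s)$ equals $\frac12\log e$ times the per-coordinate MMSE at signal-to-noise ratio $s$. The tangent to $2^{2J(s)}$ at $s=1$ is therefore $2^{2J(1)}(1-m+ms)$, which gives (9). For general $T$, apply this to each value of $T$ and use Jensen's inequality. ∎

Consider a sequence of codes with vanishing error probability. Define

$$\rho=\frac{\mathbb E\langle X_1,X_2\rangle}{n\sqrt{P_1P_2}},\qquad m_k=\frac1n\mathbb E\|S_k-\mathbb E[S_k\mid Y_k,W_k]\|^2 .$$

As in [1], the time-averaged second-moment matrix of the inputs is at most $\mathbf K_\rho$. Thus $\mathbb E\|S_k\|^2\le nQ_k$.

Let $Y_k(s)=\sqrt sS_k+Z_k'$, with fresh independent standard Gaussian noises. For $0<s\le1$,

$$\begin{aligned}H(W_k\mid Y_k(s))&\le I(W_k;Y_k)-I(W_k;Y_k(s))+o(n)\\&=\big[I(S_k;Y_k)-I(S_k;Y_k(s))\big]\\&\quad+\big[I(S_k;Y_k(s)\mid W_k)-I(S_k;Y_k\mid W_k)\big]+o(n)\\&\le n\phi_k(s)+o(n).\end{aligned}\tag{10}$$

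The first step is Fano's inequality. The second holds because the outputs depend on $W_k$ only through $S_k$.

For the last step, linear estimation bounds the MMSE of $S_k$ at signal-to-noise ratio $u$ by $Q_k/(1+uQ_k)$. Integrating over $[s,1]$ bounds the first bracket by $\frac n2\log\frac{1+Q_k}{1+sQ_k}$. Lemma 1 with $T=W_k$ bounds the second bracket by $\frac n2\log\psi_k(s)$.

We now treat the four cuts.

1) *Cut C.* Fano's inequality gives $nR\le H(X_1,X_2)+o(n)\le n(C_1+C_2)+o(n)$.

2) *Cut D.* We have

$$nR\le I(X_1,X_2;Y_1(s),Y_2(s))+H(W_1\mid Y_1(s))+H(W_2\mid Y_2(s)).$$

The first term is at most $\frac n2\log\det(\mathbf I+s\mathbf H\mathbf K_\rho\mathbf H^T)$. With (10), this gives (5) up to $o(1)$.

3) *Cut A.* Fix $s\in[a^2,1]$. Put $G=\sqrt sX_2+Z_2'$ and $T=(X_1,W_1)$. Then

$$\begin{aligned}nR&\le H(X_1)+H(W_1\mid X_1)+I(W_2;G\mid T)+H(W_2\mid G,T)\\&\le nC_1+I(W_1;Y_1\mid X_1)+I(X_2;G\mid T)+H(W_2\mid G,X_1)+o(n),\end{aligned}\tag{11}$$

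by Fano's inequality and data processing.

Given $T$, estimating $aX_2$ from $aX_2+Z_1$ is the same as estimating $S_1$ from $Y_1$. Since $T$ contains $W_1$, the per-coordinate MMSE is at most $m_1$. Apply Lemma 1 to $aX_2$ with parameter $s/a^2\ge1$. For this parameter the right side of (9) is nondecreasing in $m$, so

$$I(X_2;G\mid T)\le I(X_2;Y_1\mid T)+\tfrac n2\log\psi_1(s/a^2). \tag{12}$$

Next,

$$I(W_1;Y_1\mid X_1)+I(X_2;Y_1\mid T)=I(X_2;Y_1\mid X_1)\le\tfrac n2\log(1+a^2(1-\rho^2)P_2), \tag{13}$$

where the inequality follows from $\mathbb E\|X_2-\rho\sqrt{P_2/P_1}\,X_1\|^2\le n(1-\rho^2)P_2$.

Finally, $G+\sqrt s\,bX_1=Y_2(s)$. So (10) gives $H(W_2\mid G,X_1)\le n\phi_2(s)+o(n)$. Substituting these three bounds into (11) gives (3) up to $o(1)$.

4) *Cut B.* Exchanging the indices gives (4) up to $o(1)$.

The parameters $(\rho,m_1,m_2)$ depend on $n$ but not on $s$. Passing to a subsequence along which they converge completes the proof. ∎

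## Appendix B: Proof of Theorem 2

### A. The closed form

**Lemma 2.** $\max_{\mu\in(0,1)^2}\Phi(\mu)=F$.

*Proof:* Write $\Phi=C_1+C_2+\log y$, so that

$$y=\min\left\{\frac{\sqrt{\mu_1\bar\mu_2}}{x_2},\ \frac{\sqrt{\mu_2\bar\mu_1}}{x_1},\ 1,\ \frac{\sqrt{\bar\mu_1\bar\mu_2}}{x_1x_2}\right\}.$$

By the Cauchy–Schwarz inequality, $y(x_1+x_2)\le\sqrt{\mu_1\bar\mu_2}+\sqrt{\bar\mu_1\mu_2}\le1$.

If $x_1x_2\le1$, take

$$\mu_1=\frac{x_2}{x_1+x_2},\qquad \mu_2=\frac{x_1}{x_1+x_2}. \tag{14}$$

The first two entries equal $1/(x_1+x_2)$, and the fourth is no smaller. This proves the first two cases of (6).

If $x_1x_2\ge1$, the numbers $w_k=1/(1+x_k^2)$ satisfy $w_1+w_2\le1$. Take the geometric mean of the first, second and fourth entries with weights $w_1$, $w_2$ and $1-w_1-w_2$. This gives

$$y^2\le\prod_{k}\frac{\mu_k^{w_k}\bar\mu_k^{1-w_k}}{x_k^{2(1-w_k)}}\le\prod_k\frac{w_k^{w_k}(1-w_k)^{1-w_k}}{x_k^{2(1-w_k)}}=\prod_k\frac1{1+x_k^2}.$$

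Equality holds at $\mu_k=w_k$. ∎

### B. Proof of part 2

Take $m_1,m_2$ from Theorem 1 and set

$$\mu_k=\frac{m_k+\epsilon(1-m_k)}{1+\epsilon}\in(0,1).$$

For $0<s\le\epsilon$,

$$\psi_k(s)\le(1+\epsilon)\bar\mu_k,\qquad s\psi_k(1/s)\le(1+\epsilon)\mu_k,\qquad \phi_k(s)\le\tfrac12\log\frac{\psi_k(s)}s. \tag{15}$$

Use (3) with $s=|a|$. Since $a^{-2}\le\epsilon P_2$,

$$\begin{aligned}R&\le C_1+\tfrac12\log\left[(P_2+a^{-2})(1+\epsilon)^2\mu_1\bar\mu_2\right]\\&\le C_1+\tfrac12\log(\mu_1\bar\mu_2P_2)+\tfrac32\log(1+\epsilon).\end{aligned}$$

The symmetric inequality follows from (4).

The hypotheses give $P_k\ge\epsilon^{-3}$ and $\|\mathbf H\|\le1+\epsilon$. With Hadamard's inequality, we get

$$\det(\mathbf I+\epsilon\mathbf H\mathbf K_\rho\mathbf H^T)\le\prod_k\big(1+\epsilon(1+\epsilon)^2P_k\big)\le\prod_k\epsilon e^{2\epsilon}P_k .$$

So (5) with $s=\epsilon$ yields

$$R\le\tfrac12\log(\bar\mu_1\bar\mu_2P_1P_2)+3\epsilon\log e. \tag{16}$$

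Together with $R\le C_1+C_2$, these bounds give $R\le\Phi(\mu)+5\epsilon\le F+5\epsilon$. ∎

### C. Two tools for achievability

We use the distributed decode-forward theorem [8] in the form of [9, Theorem 2]. Fix a distribution of $(U_1,U_2,X_1,X_2)$. For $\mathcal D,\mathcal S\subseteq\{1,2\}$, put

$$\beta(\mathcal D,\mathcal S)=\sum_{k\in\mathcal D}I(U_k;Y_k)+\sum_{k\in\mathcal S}C_k-\Gamma(U_{\mathcal D},X_{\mathcal S}).$$

Here $\Gamma$ is total correlation, the divergence of the joint law from the product of its marginals. The theorem says that nonnegative rates are achievable if $\sum_{k\in\mathcal D}R_k<\beta(\mathcal D,\mathcal S)$ whenever $\mathcal D,\mathcal S$ are not both empty. It also holds with a single user. It applies to Gaussian channels with power constraints by the standard discretization [22, Section 3.4].

**Lemma 3.** *Consider blocks of $\ell$ channel uses. Let $X_1,X_2\in\mathbb R^\ell$ be conditionally independent given $V$, with $\mathbb E\|X_k\|^2\le\ell P_k$. Let $(V,U_1,U_2,X_1,X_2)$ be independent of the channel noise. Define*

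$$\ell\, r(\mathcal S)=I(U_1;Y_1|V)+I(U_2;Y_2|V)-I(U_1;U_2|V)-I(U_1,U_2;X_{\mathcal S}|V),$$

*and assume that all terms are finite. Then*

$$C_{\rm sum}\ge\min_{\mathcal S}\Big\{\sum_{k\in\mathcal S}C_k+r(\mathcal S)\Big\}.$$

*Proof:* First let $V$ be constant. Treat a block as one channel use, with backhaul $\ell C_k$. The function $\beta$ is submodular, and $\beta(\emptyset,\mathcal S)\ge0$ because the inputs are independent. Hence

$$\beta(\{1\},\mathcal S)+\beta(\{2\},\mathcal S')\ge\beta(\{1,2\},\mathcal S\cup\mathcal S').$$

With $\beta_{\mathcal D}=\min_{\mathcal S}\beta(\mathcal D,\mathcal S)$, this gives $\beta_1+\beta_2\ge\beta_{12}$. The claimed rate is $\beta_{12}/\ell$, which we may assume positive. If $\beta_1,\beta_2>0$, the achievable region contains pairs with sum arbitrarily close to this rate. Otherwise one of $\beta_1,\beta_2$ is at least $\beta_{12}$, and we serve that user alone.

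For general $V$, Carathéodory's theorem gives a finitely supported $V$ with the same four values $r(\mathcal S)$ and the same powers. Apply the first case to many independent blocks, with fixed values of $V$ in approximately these proportions. An arbitrarily small fraction of silent blocks absorbs the rounding error in the powers. ∎

By Siegel's mean value theorem [20], for $\ell\ge2$ and $v>0$ there is a random lattice $\Lambda\subset\mathbb R^\ell$ of covolume $v$ such that

$$\mathbb E\sum_{\lambda\in\Lambda\setminus\{0\}}f(\lambda)=\frac1v\int f$$

for all integrable $f\ge0$.

**Lemma 4.** *Let $v=(2\pi e\nu)^{\ell/2}$ and $\Delta\sim\mathcal N(0,\sigma^2\mathbf I_\ell)$, with $0<\sigma^2\le\nu$. Then the average over $\Lambda$ of $H(\Delta\mid\Delta\bmod\Lambda)$ is at most $1+\sqrt\ell$.*

*Proof:* Let $\varphi$ be the density of $\Delta$. The entropy equals

$$\mathbb E\log\sum_{\lambda\in\Lambda}\frac{\varphi(\Delta+\lambda)}{\varphi(\Delta)}.$$

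By Jensen's inequality, its average over $\Lambda$ is at most

$$\mathbb E\log\Big(1+\frac1{v\varphi(\Delta)}\Big)\le1+\frac{\log e}2\,\mathbb E\Big(\frac{\|\Delta\|^2}{\sigma^2}-\ell\Big)^+ .$$

The variable in the last parentheses has mean zero and variance $2\ell$. Its positive part therefore has mean at most $\sqrt{\ell/2}$. ∎

### D. Proof of part 1

Let $\mu^*$ be the maximizer in Lemma 2, and put $\mu_k=\mu_k^*/(1+\epsilon^2)$. Then

$$\Phi(\mu)\ge F-\tfrac12\log(1+\epsilon^2).$$

Define

$$d_k=\frac{\mu_k}{\bar\mu_k}\le\epsilon^{-2},\qquad p_k=\tfrac12\log(\bar\mu_kP_k),\qquad t_k=\tfrac12\log\frac1{\mu_k},\qquad\gamma=(1-\epsilon^2)^{-2}.$$

Take independent $X_k\sim\mathcal N(0,P_k\mathbf I_\ell)$ and $N_k\sim\mathcal N(0,d_k\mathbf I_\ell)$. Set

$$A_1=aX_2+N_1,\qquad A_2=bX_1+N_2,\qquad U_k=X_k+A_k=S_k+N_k .$$

Write $U=(U_1,U_2)$. We evaluate Lemma 3 for two choices of $V$.

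1) *The Gaussian choice.* Let $V$ be constant. Then

$$\ell r(\mathcal S)=h(U|X_{\mathcal S})-\sum_kh(U_k|Y_k),\qquad h(U_k|Y_k)\le\tfrac\ell2\log 2\pi e(1+d_k).$$

For $\mathcal S=\emptyset,\{1\},\{2\},\{1,2\}$, the per-coordinate covariance matrix of $U$ given $X_{\mathcal S}$ has determinant at least

$$(1-ab)^2P_1P_2,\qquad d_1P_2,\qquad d_2P_1,\qquad d_1d_2,$$

respectively. This gives the first row of the table below, with an additional term $\log(1-ab)$ in its first entry.

2) *The lattice choice.* Let $\Lambda_k$ have covolume $(2\pi e\nu_k)^{\ell/2}$, where $\nu_k=\gamma(1+d_k)$. Put

$$B_1=(X_1,A_2),\qquad V_1=B_1\bmod(\Lambda_1\times\Lambda_2),$$

$$B_2=(X_2,A_1),\qquad V_2=B_2\bmod(\Lambda_2\times\Lambda_1),$$

and let $V=(V_1,V_2)$.

Since $B_1$ and $B_2$ are independent, they remain independent given $V$. Given $V$, the desired signal $X_k$ and the quantized interference $A_k$ lie in known cosets of $\Lambda_k$, and so does their sum $U_k$. The differential entropy of $V_1$ is at most the logarithm of the covolume of $\Lambda_1\times\Lambda_2$. Hence

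$$\frac1\ell H(B_1|V)=\frac{h(B_1)-h(V_1)}\ell\ge\frac12\log\frac{P_1d_2}{\nu_1\nu_2}=p_1-t_2-\log\gamma. \tag{17}$$

Likewise $\frac1\ell H(B_2|V)\ge p_2-t_1-\log\gamma$.

Consider the four Gaussian vectors

$$\Delta_k=Y_k-U_k=Z_k-N_k,\qquad k=1,2,$$

$$\Delta_1'=A_1-\frac{a(U_2-bU_1)}{1-ab}=\frac{N_1-aN_2}{1-ab},$$

$$\Delta_2'=A_2-\frac{b(U_1-aU_2)}{1-ab}=\frac{N_2-bN_1}{1-ab}.$$

Since $a^2d_2\le1$ and $b^2d_1\le1$, both $\Delta_k$ and $\Delta_k'$ have per-coordinate variance at most $\nu_k$. By Lemma 4, we can fix $\Lambda_1,\Lambda_2$ so that

$$\sum_k\big[H(\Delta_k\mid\Delta_k\bmod\Lambda_k)+H(\Delta_k'\mid\Delta_k'\bmod\Lambda_k)\big]\le4(1+\sqrt\ell).$$

The pair $(Y_k,V)$ determines $\Delta_k\bmod\Lambda_k$, and $(Y_k,\Delta_k)$ determines $U_k$. The pair $(U,V)$ determines both residues $\Delta_k'\bmod\Lambda_k$. The triple $(U,\Delta_1',\Delta_2')$ determines $A_1,A_2$, and hence $X_k=U_k-A_k$. Therefore

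$$\sum_kH(U_k|Y_k,V)+H(B_1,B_2|U,V)\le4(1+\sqrt\ell).$$

It follows that

$$\begin{aligned}\ell r(\mathcal S)&=H(U|X_{\mathcal S},V)-\sum_kH(U_k|Y_k,V)\\&\ge H(B_1,B_2|B_{\mathcal S},V)-H(B_1,B_2|U,V)-\sum_kH(U_k|Y_k,V)\\&\ge\sum_{k\notin\mathcal S}H(B_k|V)-4(1+\sqrt\ell),\end{aligned}\tag{18}$$

where the first inequality uses $H(U|X_{\mathcal S},V)\ge I(U;B_1,B_2|B_{\mathcal S},V)$.

3) *Combining the choices.* As $\ell\to\infty$, we have the following lower bounds on $r(\mathcal S)$, each up to a loss of at most $2\log\gamma+o(1)$.

| $\mathcal S$ | $\emptyset$ | $\{1\}$ | $\{2\}$ | $\{1,2\}$ |
|---|---|---|---|---|
| Gaussian | $p_1+p_2$ | $p_2-t_1$ | $p_1-t_2$ | $-t_1-t_2$ |
| Lattice | $p_1+p_2-t_1-t_2$ | $p_2-t_1$ | $p_1-t_2$ | $0$ |

Let $V$ include an independent coin that selects the lattice choice with probability $\tau$. Put $t=t_1+t_2$. Lemma 3 gives

$$C_{\rm sum}+2\log\gamma\ge\min\{p_1+p_2-\tau t,\ \ C_1+p_2-t_1,\ \ C_2+p_1-t_2,\ \ C_1+C_2-(1-\tau)t\}.$$

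Write $\Phi=\Phi(\mu)$. By (7), the two middle entries are at least $\Phi$. Adding these two inequalities gives

$$(p_1+p_2-\Phi)+(C_1+C_2-\Phi)\ge t.$$

Both parentheses are nonnegative, again by (7). So $\tau=\min\{1,(p_1+p_2-\Phi)/t\}$ makes all four entries at least $\Phi$. For $\epsilon\le1/2$, we conclude that

$$C_{\rm sum}\ge F-\tfrac12\log(1+\epsilon^2)-4\log\frac1{1-\epsilon^2}\ge F-8\epsilon^2 .$$

Finally, suppose that $x_1+x_2\le1-3\epsilon^2$. Then $\mu^*$ is given by (14), and (17) yields

$$\frac1\ell H(B_k|V)\ge C_k+\log\frac{(1-\epsilon^2)^2}{(x_1+x_2)\sqrt{1+\epsilon^2}}\ge C_k .$$

By (18) and Lemma 3, the lattice choice alone achieves $C_1+C_2$ as $\ell\to\infty$. This meets Cut C. ∎

## Appendix C: Proof of Theorem 3

The off-diagonal blocks have norm at most $\epsilon$, so the hypotheses imply $P\ge\epsilon^{-3}$.

*Achievability.* Let $q=P2^{-2C}\le1$. Use zero-forcing dirty-paper coding [23] with input covariance $(P-q)\mathbf I$. Compress each antenna signal with independent quantization noise of variance $q$, which needs backhaul $\frac12\log(P/q)=C$ (see [3] and [9, Theorem 1]).

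Each user sees noise of variance at most $1+(1+\epsilon)^2q$, and $|\det\mathbf H|\ge(1-\epsilon)^{2L}$. The rate per cell is therefore at least

$$\frac12\log\frac{(1-\epsilon)^2(P-q)}{1+(1+\epsilon)^2q}\ge\frac12\log\frac P{1+q}-\log\frac{1+\epsilon}{1-\epsilon}+\frac12\log(1-\epsilon^3).$$

For $\epsilon\le1/2$, this is at least $\frac12\log\frac P{1+q}-4\epsilon$, as required.

*Converse.* Let $X_j,Y_j,W_j$ now collect the variables of Group $j$, for $j=1,2$. Let $m_j$ be the average over that group of the users' MMSEs, defined as in Appendix A. Define $\psi_j$ and $\mu_j$ from $m_j$ as before.

Inequality (10) holds for each user, with its own received power. By concavity, for $0<s\le1$, its left sides summed over Group $j$ are at most

$$\frac{nL}2\log\frac{\psi_j(s)}s+o(n). \tag{19}$$

The calculation leading to (16), now with $2L$ factors, gives

$$R/L\le\tfrac12\log(\bar\mu_1\bar\mu_2P^2)+3\epsilon\log e.$$

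For the cross-cut, let $\mathbf M$ be the block of gains from Group 2 to Group 1, acting at each time instant. Put

$$T=(X_1,W_1),\qquad G=\sqrt\epsilon X_2+Z',\qquad G'=\epsilon^{-1/2}\mathbf MX_2+Z'',$$

with fresh standard Gaussian noises. Then (11) holds with $C_1=LC$.

Since $\|\mathbf M/\epsilon\|\le1$, we can obtain $G'$ from $\epsilon^{-1}\mathbf MG$ by adding independent Gaussian noise. Thus

$$h(G'|T)\ge h(G|T)+n\log|\det(\mathbf M/\epsilon)|.$$

Combining this with Lemma 1 in dimension $nL$, applied as in (12), gives

$$I(X_2;G|T)\le I(X_2;Y_1|T)+\tfrac{nL}2\log\psi_1(1/\epsilon)-n\log|\det(\mathbf M/\epsilon)|.$$

Since $(\mathbf M^T\mathbf M)^{-1}\preceq\epsilon P\,\mathbf I$, the Gaussian entropy bound and Hadamard's inequality give

$$I(X_2;Y_1|X_1)\le n\log|\det\mathbf M|+\tfrac{nL}2\log((1+\epsilon)P).$$

Every row of $\mathbf H$ has norm at most $1+\epsilon$. So for each user in Group 2, we can use $(G,X_1)$ to simulate its degraded output with $s=\epsilon/(1+\epsilon)^2$. By (19) and (15),

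$$H(W_2|G,X_1)\le\frac{nL}2\log\frac{(1+\epsilon)^3\bar\mu_2}\epsilon+o(n).$$

Substitute these three bounds into (11), using the identity in (13) and the bounds in (15). Along a subsequence on which $m_1,m_2$ converge, we obtain

$$R/L\le C+\tfrac12\log(\mu_1\bar\mu_2P)+\tfrac52\log(1+\epsilon).$$

The same holds with the groups exchanged, and $R/L\le2C$.

By Lemma 2, $R/L\le F+5\epsilon$, where $F$ is evaluated at $P_k=P$ and $C_k=C$. For $C\ge\frac12\log P$, (6) gives $F=-\log(2^{-2C}+P^{-1})$. ∎
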